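# How Sparse Can an Approximate Logarithm of a Communicability Matrix Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf A$ be the adjacency matrix of a network with $n$ nodes. We ask how many nonzero entries a real matrix $\mathbf B$ needs in order that
$$\|\exp(\mathbf B)-\exp(\mathbf A)\|_F\le\varepsilon\|\exp(\mathbf A)\|_F .$$
For fixed $0<\varepsilon\le10^{-3}$ and $n\to\infty$, the worst-case answer is of order $n\log n$ for unweighted undirected networks, $n\log^2n$ for weighted undirected networks, and $n^2$ for unweighted directed networks, even acyclic ones. The upper bounds are attained by deleting and reweighting edges. The lower bounds hold for all real matrices $\mathbf B$. For weighted undirected networks and $n^{-1/300}\le\varepsilon\le10^{-3}$, we find the sharp order $n\varepsilon^{-2}\log^2n$. For unweighted undirected networks, $O(n\varepsilon^{-1}\log n)$ edges suffice, and $O(n\varepsilon^{-1})$ edges suffice if the error is measured in the spectral norm.

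## 1 Introduction

A *weighted network* on the nodes $1,\dots,n$ is described by a nonnegative matrix $\mathbf A=[a_{ij}]\in\mathbb R^{n\times n}$ with zero diagonal. The network is *undirected* if $\mathbf A$ is symmetric and *unweighted* if all entries are $0$ or $1$. We do not require it to be connected. The entries of the *communicability matrix* $\exp(\mathbf A)$ are weighted counts of walks; see Estrada and Hatano [9].

De la Cruz Cabrera, Jin, and Reichel [7] reconstruct a network from data $\mathbf C=\exp(\mathbf A)+\mathbf N$, where $\mathbf N$ represents noise. They compute a *sparse approximate matrix logarithm* of $\mathbf C$ from the problem
$$\min_{\mathbf B\in\mathbb R^{n\times n}}\Big\{\tfrac12\|\exp(\mathbf B)-\mathbf C\|_F^2+\mu\|\mathrm{vec}(\mathbf B)\|_1\Big\},\tag{1}$$
and they expect a sparse solution because $\mathbf A$ is sparse. We ask what can be expected without this assumption. Does every communicability matrix have a sparse approximate logarithm, and how sparse can it be?

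To be precise, we seek a real matrix $\mathbf B$ with few nonzero entries such that
$$\|\exp(\mathbf B)-\exp(\mathbf A)\|_F\le\varepsilon\|\exp(\mathbf A)\|_F .\tag{2}$$
We also consider the analogous requirement in the spectral norm,
$$\|\exp(\mathbf B)-\exp(\mathbf A)\|\le\varepsilon\|\exp(\mathbf A)\| .\tag{3}$$
Table 1 shows the number of nonzero entries needed in the worst case.

| Networks | Requirement (2) | Requirement (3) |
|---|---|---|
| undirected, unweighted | $O(n\varepsilon^{-1}\log n)$ and $\Omega(n\log n)$ | $\Theta(n\varepsilon^{-1})$ $^\dagger$ |
| undirected, weighted | $\Theta(n\varepsilon^{-2}\log^2n)$ | $\Theta(n\varepsilon^{-2})$ |
| directed, unweighted | $\Theta(n^2)$ | not considered |

Table 1: The upper bounds hold for $0<\varepsilon<1$. The lower bounds require $n$ large and $\varepsilon\le10^{-3}$, and those for weighted networks also require $\varepsilon\ge n^{-1/300}$. The lower bound marked $\dagger$ is proved for reweighted subnetworks and $\varepsilon\ge1/\log n$. All other lower bounds hold for arbitrary real $\mathbf B$.

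Here a *reweighted subnetwork* of an undirected network $\mathbf A$ is a symmetric nonnegative matrix that vanishes wherever $\mathbf A$ does. The upper bounds for undirected networks are attained by such matrices.

The closest earlier work concerns the spectral sparsification of graph Laplacians, introduced by Spielman and Teng [17]. Batson, Spielman, and Srivastava [3] show that $O(n\varepsilon^{-2})$ edges suffice to preserve the Laplacian quadratic form within a factor $1\pm\varepsilon$. Carlson et al. [4] show by a counting argument that this order is needed even for unweighted graphs. Reis and Rothvoss [16] construct sparsifiers by partial coloring. Jambulapati, Reis, and Tian [11] and Lau, Wang, and Zhou [12] show that $O(n)$ linear constraints can be imposed at the same time. For weighted networks, our upper bounds follow from their sparsifiers and a perturbation estimate. For unweighted networks, this approach gives only the bounds in the second row of Table 1, and we reduce the number of edges per node to the square root of that number.

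Sparsifiers with $n\varepsilon^{-1}\mathrm{polylog}(n)$ edges are known for other purposes, namely for effective resistances and for a prescribed set of vectors; see Chu et al. [6] and [12]. Li and Schild [13] preserve a Laplacian pseudoinverse on a given subspace, and Babecki et al. [2] preserve a few eigenpairs exactly. Fitz-Gibbon et al. [10] sparsify networks by minimizing the error in Laplacian diffusion. Steier [18] studies the effect of Laplacian sparsification on the spectral radius of $\mathbf A$. To our knowledge, the sparsity required by (2) has not been determined before.

Lower bounds for (2) present a difficulty of their own. The matrix $\mathbf B$ may be nonsymmetric, may have arbitrarily large entries, and may lie on any branch of the logarithm. We therefore cannot count candidates by rounding their entries. Instead, we use the fact that $\exp(\mathbf B)$ commutes with $\mathbf B$, and we bound the degree of the resulting algebraic variety.

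Section 2 contains the tools for the upper bounds, which are established in Section 3. Section 4 proves the lower bounds, and Section 5 lists what remains open. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_i$ for the $i$th axis vector, and $\preceq$ for the semidefinite order. Logarithms of numbers are natural, and $c,c_1,c_2$ denote positive absolute constants.

## 2 Some properties of matrix sums and matrix exponentials

### 2.1 Reweighting two sums at once

We need to approximate two sums of matrices with the same weights but to different accuracies. For a single sum, the two results of this subsection are known [11, 12, 16]. Our proof uses the barrier function of [3] and the second-order argument of Pesenti and Vladu [15] and of [12].

For $j=1,2$, let $\mathbf M_1^{(j)},\dots,\mathbf M_m^{(j)}$ be symmetric positive semidefinite matrices of order $n_j\ge1$ with $\sum_k\mathbf M_k^{(j)}\preceq\mathbf I$. For $x\in\mathbb R^m$, put $\mathbf X_j(x)=\sum_kx_k\mathbf M_k^{(j)}$.

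**PROPOSITION 1.** *Let $\mathcal H\subset\mathbb R^m$ be a subspace of codimension at most $m/8$. There is a vector $x\in\mathcal H\cap[-1,1]^m$ with at least $m/4$ entries equal to $-1$ such that $\|\mathbf X_j(x)\|\le190\sqrt{n_j/m}$ for $j=1,2$.*

*Proof.* Let $\alpha_j=\sqrt{2n_j/m}$ and $\mathbf R_{j,\pm}=(u_j\mathbf I\pm\mathbf X_j(x))^{-1}$. Minimize
$$G(x,u)=\sum_{j=1}^2\Big(\frac{u_j}{\alpha_j}+\frac{1}{\alpha_jm}\sum_\pm\mathrm{Tr}\,\mathbf R_{j,\pm}\Big)-\frac{129}{m}\|x\|^2$$
over $x\in\mathcal H\cap[-1,1]^m$ and $u_j>\|\mathbf X_j(x)\|$. The minimum is attained, because $G$ tends to infinity when $u_j$ approaches $\|\mathbf X_j(x)\|$ or $\infty$. Since $G=4$ for $x=0$ and $u_j=\alpha_j$, a minimizer satisfies $\|\mathbf X_j(x)\|<u_j\le133\alpha_j$. This gives the norm bounds.

Stationarity in $u_j$ and the Cauchy–Schwarz inequality yield
$$\sum_\pm\mathrm{Tr}\,\mathbf R_{j,\pm}^2=m,\qquad\sum_\pm\mathrm{Tr}\,\mathbf R_{j,\pm}\le\alpha_jm .$$
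The Hessian of the $j$th summand of $G$ with respect to $x$ is the positive semidefinite matrix $\mathbf H_j$ defined by
$$y^T\mathbf H_jy=\frac{2}{\alpha_jm}\sum_\pm\big\|\mathbf R_{j,\pm}\mathbf X_j(y)\mathbf R_{j,\pm}^{1/2}\big\|_F^2 .$$
Its $k$th diagonal entry is at most $2p_kq_k/(\alpha_jm)$, where
$$p_k=\sum_\pm\mathrm{Tr}\{\mathbf R_{j,\pm}^2\mathbf M_k^{(j)}\},\qquad q_k=\sum_\pm\mathrm{Tr}\{\mathbf R_{j,\pm}\mathbf M_k^{(j)}\}.$$
We have $\sum_kp_k\le m$ and $\sum_kq_k\le\alpha_jm$. Hence the diagonal entries of $\mathbf H=\mathbf H_1+\mathbf H_2$ satisfy $\sum_k\sqrt{h_{kk}}\le2\sqrt{2m}$, and at most $m/4$ of them exceed $128/m$.

Suppose that fewer than $m/2$ entries of $x$ equal $\pm1$. Then there is a set $S$ of more than $m/4$ indices with $|x_k|<1$ and $h_{kk}\le128/m$. The vectors in $\mathcal H$ supported on $S$ form a space of dimension greater than $|S|/2$. The trace of $\mathbf H$ on this space is at most $128|S|/m$, so the space contains a unit vector $y$ with $y^T\mathbf Hy\le256/m$. Both directions $\pm y$ are feasible, and the second derivative of $G$ along $y$ is negative. This contradicts minimality. Thus, $x$ or $-x$ has the required properties. ■

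**PROPOSITION 2.** *Let $c_1=3000$, let $\mathcal H\subset\mathbb R^m$ be a subspace of codimension at most $q$, and let $s\ge\max\{8q,c_1^2n_1,c_1^2n_2\}$. There is a vector $w\ge0$ with at most $s$ nonzero entries such that $w-\mathbf 1\in\mathcal H$ and*
$$\|\mathbf X_j(w-\mathbf 1)\|\le c_1\sqrt{n_j/s},\qquad j=1,2.$$

*Proof.* Start with $w=\mathbf 1$. Suppose that $w$ has $m'>s$ nonzero entries and that $\mathbf X_j(w)\preceq2\mathbf I$ for $j=1,2$. On the support of $w$, apply Proposition 1 to the matrices $w_k\mathbf M_k^{(j)}/2$ and the subspace $\{x:[w_kx_k]\in\mathcal H\}$. Then replace $w_k$ by $w_k(1+x_k)$.

The support shrinks to at most $3m'/4$ indices, and $\mathbf X_j(w)$ changes by at most $380\sqrt{n_j/m'}$ in norm. The changes in any number of such steps add up to at most
$$\frac{380}{1-\sqrt3/2}\sqrt{n_j/s}\le c_1\sqrt{n_j/s}\le1 .$$
In particular, $\mathbf X_j(w)\preceq2\mathbf I$ remains true, and we can continue until at most $s$ entries are nonzero. ■

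### 2.2 Relative perturbations of the exponential

The next result shows that an error of order $\eta$ in the exponential requires accuracy $\eta$ only at the lower end of the spectrum. Elsewhere, accuracy $\sqrt\eta$ is enough.

**PROPOSITION 3.** *Let $\mathbf L\in\mathbb R^{n\times n}$ be symmetric, positive semidefinite, and singular. Let $0<\eta\le1/4$, and let $\mathbf P$ be the spectral projector of $\mathbf L$ for the interval $[0,1/\eta]$. Assume that $\mathbf E$ is symmetric with*
$$\|\mathbf E\|\le\sqrt\eta,\qquad\|\mathbf{PEP}\|\le\eta,\tag{4}$$
*and put $\tilde{\mathbf L}=\mathbf L+\mathbf L^{1/2}\mathbf E\mathbf L^{1/2}$. Then*
$$\|\exp(-\tilde{\mathbf L})-\exp(-\mathbf L)\|\le c_2\eta .\tag{5}$$
*If $\eta(1+\log n)\le1/18$, then also*
$$\|\exp(-\tilde{\mathbf L})-\exp(-\mathbf L)\|_F\le36\,\eta(1+\log n)\|\exp(-\mathbf L)\|_F .\tag{6}$$

*Proof.* Put $\mathbf Q=\mathbf I-\mathbf P$. The matrix $\tilde{\mathbf L}$ is singular, and $\tilde{\mathbf L}\succeq\mathbf L/2$.

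We first show (5). Let $\mathbf R=(\mathbf I+\mathbf L)^{-1}$ and $\mathbf W=(\mathbf{LR})^{1/2}\mathbf E(\mathbf{LR})^{1/2}$. Then $\mathbf W$ satisfies the bounds (4), and
$$(\mathbf I+\tilde{\mathbf L})^{-1}-\mathbf R=\mathbf R^{1/2}\big(-\mathbf W+\mathbf W^2(\mathbf I+\mathbf W)^{-1}\big)\mathbf R^{1/2}.$$
Since $\|\mathbf R^{1/2}\mathbf Q\|\le\sqrt\eta$, each of the four blocks of $\mathbf R^{1/2}\mathbf W\mathbf R^{1/2}$ determined by $\mathbf P$ and $\mathbf Q$ has norm at most $\eta$. The two resolvents therefore differ by at most $6\eta$.

The function $g(x)=\exp(1-1/x)$ on $(0,1]$ maps these resolvents to the two exponentials. It extends to a smooth function with compact support, so that $g(x)=\int\hat g(\xi)e^{\mathrm i\xi x}d\xi$ with $\int|\xi\hat g(\xi)|\,d\xi<\infty$. For symmetric matrices, $\|\exp(\mathrm i\xi\mathbf X)-\exp(\mathrm i\xi\mathbf Y)\|\le|\xi|\,\|\mathbf X-\mathbf Y\|$. This proves (5).

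We turn to (6). For $\theta\ge0$, let $\psi_\theta(x)=\min\{1,|x-\theta|\}$. Considering the cases $x\le\theta+1$ and $x>\theta+1$ shows that
$$\psi_\theta(x)\le\sqrt{2+\theta}\,\frac{|x-\theta|}{\sqrt{1+x}},\qquad x\ge0.\tag{7}$$
We claim that, for unit vectors $u$,
$$\begin{aligned}\mathbf Lu=\theta u&\ \Longrightarrow\ \|\psi_\theta(\tilde{\mathbf L})u\|\le6\eta(1+\theta),\\ \tilde{\mathbf L}u=\theta u&\ \Longrightarrow\ \|\psi_\theta(\mathbf L)u\|\le6\eta(1+\theta).\end{aligned}\tag{8}$$
This is clear if $\theta>1/(2\eta)$, so assume that $\theta\le1/(2\eta)$. With inverses taken on the range of $\mathbf Q$, the matrix $\mathbf T=\mathbf L(\mathbf L-\theta\mathbf I)^{-1}\mathbf Q$ has norm at most $2$, and $\|\mathbf L^{-1/2}\mathbf Q\|\le\sqrt\eta$.

Let $\mathbf Lu=\theta u$, so that $u=\mathbf Pu$. Put $z=\sqrt\theta\,\mathbf L^{-1/2}\mathbf{TE}u$. Then $\|\mathbf L^{1/2}z\|\le2\sqrt{\eta\theta}$ and $\|z\|\le2\eta\sqrt\theta$. Moreover,
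$$(\tilde{\mathbf L}-\theta\mathbf I)(u-z)=\mathbf L^{1/2}y,\qquad y=\sqrt\theta\,\mathbf{PEP}u-\mathbf E\mathbf L^{1/2}z,$$
and $\|y\|\le3\eta\sqrt\theta$. We use $\psi_\theta\le1$ for $z$, and (7) for $u-z$. Since $\|(\mathbf I+\tilde{\mathbf L})^{-1/2}\mathbf L^{1/2}\|\le\sqrt2$, we obtain
$$\|\psi_\theta(\tilde{\mathbf L})u\|\le2\eta\sqrt\theta+3\eta\sqrt{2\theta(2+\theta)}\le6\eta(1+\theta).$$

Now let $\tilde{\mathbf L}u=\theta u$, and put $f=\mathbf L^{1/2}u$. Then $\|f\|\le\sqrt{2\theta}$ and $(\mathbf L-\theta\mathbf I)u=-\mathbf L^{1/2}\mathbf Ef$. Applying $\mathbf Q$ gives $\mathbf Qf=-\mathbf{TE}f$. Hence
$$\|\mathbf Qf\|\le2\sqrt{2\eta\theta},\qquad\|\mathbf Qu\|\le2\eta\sqrt{2\theta},\qquad\|\mathbf{PE}f\|\le3\eta\sqrt{2\theta}.$$
Applying $\mathbf P$ gives $(\mathbf L-\theta\mathbf I)\mathbf Pu=-\mathbf L^{1/2}\mathbf{PE}f$. By (7),
$$\|\psi_\theta(\mathbf L)u\|\le2\eta\sqrt{2\theta}+3\eta\sqrt{2\theta(2+\theta)}\le6\eta(1+\theta).$$
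This proves (8).

Let $(\theta_a,u_a)$ and $(\tilde\theta_b,\tilde u_b)$ be orthonormal systems of eigenpairs of $\mathbf L$ and $\tilde{\mathbf L}$, and let $\delta$ denote the left-hand side of (6). Then
$$\delta^2=\sum_{a,b}\big(e^{-\theta_a}-e^{-\tilde\theta_b}\big)^2(u_a^T\tilde u_b)^2 .$$
Since $|e^{-x}-e^{-y}|\le e^{-\min\{x,y\}}\min\{1,|x-y|\}$, it follows from (8) that
$$\delta^2\le36\eta^2\Big(\sum_a(1+\theta_a)^2e^{-2\theta_a}+\sum_b(1+\tilde\theta_b)^2e^{-2\tilde\theta_b}\Big).$$
Split the first sum at $\theta_a=\log n$. The function $(1+x)e^{-x}$ decreases for $x\ge0$, and $\|\exp(-\mathbf L)\|_F\ge1$. The sum is therefore at most $2(1+\log n)^2\|\exp(-\mathbf L)\|_F^2$. The same argument applies to $\tilde{\mathbf L}$. Thus,
$$\delta\le9\eta(1+\log n)\big(2\|\exp(-\mathbf L)\|_F+\delta\big),$$
which implies (6). ■

## 3 Sparse logarithms for undirected networks

We apply the results of Section 2 to $\mathbf L=\lambda\mathbf I-\mathbf A$, where $\lambda$ is the Perron root of $\mathbf A$. The classical ground state transformation writes this matrix as a sum over the edges. In the unweighted case we use one more observation: either the network is already sparse, or it has few eigenvalues close to $\lambda$.

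**THEOREM 1.** *Let $n\ge2$ and $0<\varepsilon<1$, and let $\mathbf A$ be a weighted undirected network with $n$ nodes.*

1. *There is a reweighted subnetwork $\mathbf B$ with $O(n\varepsilon^{-2}\log^2n)$ edges that satisfies (2), and one with $O(n\varepsilon^{-2})$ edges that satisfies (3).*
2. *If $\mathbf A$ is unweighted, then these numbers can be replaced by $O(n\varepsilon^{-1}\log n)$ and $O(n\varepsilon^{-1})$, respectively.*

*The implied constants are absolute. In each case, $\|\mathrm{vec}(\mathbf B)\|_1=\|\mathrm{vec}(\mathbf A)\|_1$. If $\mathbf A$ is connected, then $\mathbf B$ has the same Perron root and Perron vector.*

*Proof.* Let $\lambda=\|\mathbf A\|$. Choose a positive vector $v$ whose restriction to each connected component is a Perron vector of that component. Then $\mathbf Av=\mathbf Dv$ for a diagonal matrix $\mathbf D\preceq\lambda\mathbf I$. If the $k$th edge joins $i$ and $j$, put
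$$y_k=\sqrt{a_{ij}}\Big(\sqrt{v_j/v_i}\;\mathbf e_i-\sqrt{v_i/v_j}\;\mathbf e_j\Big).$$
Let $\mathbf B$ be obtained by multiplying the weight of the $k$th edge by $w_k\ge0$. We impose the conditions
$$\mathbf Bv=\mathbf Av,\qquad\mathbf 1^T\mathbf B\mathbf 1=\mathbf 1^T\mathbf A\mathbf 1 .\tag{9}$$
They state that $w-\mathbf 1$ lies in a subspace $\mathcal H$ of codimension at most $n+1$, and they imply the last two assertions of the theorem. Comparing entries shows that (9) gives $\sum_kw_ky_ky_k^T=\mathbf D-\mathbf B$.

In particular, $\sum_ky_ky_k^T=\mathbf D-\mathbf A\preceq\mathbf L$, where $\mathbf L=\lambda\mathbf I-\mathbf A$. Hence every $y_k$ is in the range of $\mathbf L$. With $\mathbf L^\dagger$ denoting the pseudoinverse, the matrices
$$\mathbf M_k=(\mathbf L^\dagger)^{1/2}y_ky_k^T(\mathbf L^\dagger)^{1/2}$$
satisfy $\sum_k\mathbf M_k\preceq\mathbf I$, and
$$\lambda\mathbf I-\mathbf B=\mathbf L+\mathbf L^{1/2}\mathbf E\mathbf L^{1/2},\qquad\mathbf E=\sum_k(w_k-1)\mathbf M_k .$$
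We have $\exp(\mathbf A)=e^\lambda\exp(-\mathbf L)$ and $\|\exp(-\mathbf L)\|=1$. By Proposition 3, it suffices to achieve (4) with
$$\eta=\frac{\varepsilon}{36(1+\log n)}\ \text{ for (2)},\qquad\eta=\frac{\varepsilon}{4+c_2}\ \text{ for (3)}.$$

Apply Proposition 2 with both families equal to $\{\mathbf M_k\}$ and $s=c_1^2n/\eta^2$. This gives $\|\mathbf E\|\le\eta$ and proves part 1.

Now let $\mathbf A$ be unweighted. Its number of nonzero entries is
$$\mathrm{Tr}\,\mathbf A^2=\mathbf 1^T\mathbf A\mathbf 1\le\lambda n .$$
If $\lambda\le2/\eta$, we may take $\mathbf B=\mathbf A$. Otherwise, let $r\ge1$ be the rank of the projector $\mathbf P$ of Proposition 3. The corresponding $r$ eigenvalues of $\mathbf A$ exceed $\lambda/2$. Therefore $r\lambda^2/4\le\lambda n$, and so $r\le2\eta n$.

Let the columns of $\mathbf U$ be an orthonormal basis for the range of $\mathbf P$. Apply Proposition 2 to the families $\{\mathbf M_k\}$ and $\{\mathbf U^T\mathbf M_k\mathbf U\}$ with $s=2c_1^2n/\eta$. Then
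$$\|\mathbf E\|\le c_1\sqrt{n/s}\le\sqrt\eta,\qquad\|\mathbf{PEP}\|\le c_1\sqrt{r/s}\le\eta .$$
This is (4), and part 2 follows. ■

**REMARK 1.** Replacing $\mathbf L$ by $t\mathbf L$ with $t\ge1$ leaves $\mathbf E$ unchanged and can only shrink the range of $\mathbf P$. Hence the same matrix $\mathbf B$ works for all the pairs $\exp(t\mathbf B)$, $\exp(t\mathbf A)$ with $t\ge1$. In part 1, it works for all $t>0$.

**REMARK 2.** Let $\mathbf A$ be undirected and unweighted, and let $\mathbf C=\exp(\mathbf A)+\mathbf N$ with $\|\mathbf N\|_F=\varepsilon\|\exp(\mathbf A)\|_F$. By Theorem 1, some network with $O(n\varepsilon^{-1}\log n)$ edges has the same penalty in (1) as $\mathbf A$ and a residual of norm at most $2\|\mathbf N\|_F$. This holds however dense $\mathbf A$ is. The statement concerns the data as given, before the rescaling used in the experiments of [7].

## 4 Lower bounds

Throughout this section, "$n$ large" means that $n$ exceeds an absolute constant.

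### 4.1 Counting exponentials of sparse matrices

We use two classical results.

(i) *Volume of an algebraic variety* (Lelong; see [5, Chapter 3]). Let $\mathcal V$ be an irreducible complex affine variety of dimension $\nu\ge1$ and degree $D$. Its intersection with a Euclidean ball of radius $r$ centered at a point of $\mathcal V$ has $2\nu$-dimensional volume between $\omega r^{2\nu}$ and $D\omega r^{2\nu}$, where $\omega=\pi^\nu/\nu!$.

(ii) *The multihomogeneous Bézout bound* (see [14]). Consider $N_1+N_2$ polynomial equations in two groups of $N_1$ and $N_2$ complex variables. Let the $i$th equation have degrees at most $a_i$ and $b_i$ in the two groups. Then the number of isolated solutions is at most the coefficient of $\alpha^{N_1}\beta^{N_2}$ in $\prod_i(a_i\alpha+b_i\beta)$.

**PROPOSITION 4.** *Let $k$ be an integer with $n\le k\le n^2/2$, and let $0<\rho\le R$. Let $\mathcal Y$ be the set of matrices $\exp(\mathbf B)$ of Frobenius norm at most $R$, where $\mathbf B\in\mathbb R^{n\times n}$ has at most $k-n$ nonzero entries. Then $\mathcal Y$ has a subset with at most*
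$$(en^2/k)^{2k}(3R/\rho)^{4k}$$
*elements such that every element of $\mathcal Y$ is within Frobenius distance $\rho$ of this subset.*

*Proof.* Fix a set $S$ of $k$ matrix positions that includes the diagonal, and let $\mathbb C^S$ be the space of complex matrices supported on $S$. Those with $n$ distinct eigenvalues form a nonempty Zariski open set $\mathcal U$. Put
$$\mathcal W=\{(\mathbf B,\mathbf Y):\ \mathbf B\in\mathcal U,\ \mathbf{BY}=\mathbf{YB}\}.$$
The matrices that commute with $\mathbf B\in\mathcal U$ are the polynomials in $\mathbf B$ of degree less than $n$. Hence $\mathcal W$ is smooth and irreducible of dimension $k+n$.

Let $\mathcal V$ be the Zariski closure of the projection of $\mathcal W$ onto the second factor. It is irreducible, of some dimension $\nu$ with $1\le\nu\le k+n\le2k$. It contains $\mathbf 0$ and, by continuity, $\exp(\mathbf B)$ for every $\mathbf B\in\mathbb C^S$.

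We bound the degree $D$ of $\mathcal V$. A generic system of $\nu$ affine equations in $\mathbf Y$ selects $D$ points of $\mathcal V$. By the theorem on the dimension of fibers, the fiber of $\mathcal W$ over each of these points is nonempty and has dimension $b=k+n-\nu$. Each fiber is a Zariski open subset of a linear subspace of $\mathbb C^S$. Therefore $b$ generic affine equations in $\mathbf B$ select exactly one point from each fiber. The $\nu+b$ affine equations thus have exactly $D$ solutions in $\mathcal W$.

At these $D$ points, the map $\mathbf Y\mapsto\mathbf{BY}-\mathbf{YB}$ has rank $n^2-n$. Take $n^2-n$ generic linear combinations of the entries of $\mathbf{BY}-\mathbf{YB}$. Near each of the $D$ points, their common zeros form a manifold of dimension $k+n$. This manifold contains $\mathcal W$ locally and hence coincides with it locally. Together with the affine equations, we obtain $k+n^2$ equations in $k+n^2$ variables with at least $D$ isolated solutions. By (ii), $D$ is at most the coefficient of $\alpha^k\beta^{n^2}$ in $(\alpha+\beta)^{n^2-n}\alpha^b\beta^\nu$. Thus,
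$$D\le\binom{n^2-n}{k-b}\le\binom{n^2}{k}\le(en^2/k)^k .$$

Now consider a subset of $\mathcal Y$ whose points are more than $\rho$ apart. The balls of radius $\rho/2$ about these points are disjoint and lie in the ball of radius $R+\rho/2$ about $\mathbf 0$. By (i), at most $D(1+2R/\rho)^{2\nu}$ of the points belong to $\mathcal V$. The varieties for the at most $\binom{n^2}{k}$ choices of $S$ cover $\mathcal Y$. A maximal subset of this kind therefore has the required properties. ■

### 4.2 Directed networks

**THEOREM 2.** *For $n$ large, there is an unweighted directed acyclic network $\mathbf A$ with $n$ nodes such that every real matrix $\mathbf B$ that satisfies (2) with $\varepsilon\le10^{-2}$ has at least $cn^2$ nonzero entries.*

*Proof.* Split the nodes into two sets whose sizes differ by at most one. Consider the $2^N$ networks, $N=\lfloor n^2/4\rfloor$, all of whose edges point from the first set to the second. For these networks, $\exp(\mathbf A)=\mathbf I+\mathbf A$ and $\|\exp(\mathbf A)\|_F\le n$.

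Suppose that each of them admits a matrix $\mathbf B$ with at most $k-n$ nonzero entries, where $n\le k\le n^2/2$. Apply Proposition 4 with $R=2n$ and $\rho=n/100$. Every $\mathbf I+\mathbf A$ is within distance $2\rho$ of a point of the resulting subset. Two networks assigned to the same point differ in at most $16\rho^2\le N/100$ edges. By the entropy bound for binomial sums, each point is assigned at most $2^{N/10}$ networks. Hence
$$2^{9N/10}\le(en^2/k)^{2k}\,600^{4k}.$$
This forces $k/n^2$ to exceed a positive absolute constant. ■

### 4.3 Undirected networks

We use random lifts [1] of a graph without short cycles. As in the counting argument of [4], we show that an approximation reveals much about the edges. Here it confines a fixed fraction of them to a short list of node pairs.

Let $n$ be large and $16\le d\le n^{1/100}$. Let $\ell$ be the largest integer with $d^\ell\le n^{1/10}$, so that $d^\ell\ge n^{9/100}$. Erdős and Sachs [8] show that, for $d,g\ge3$, there is a $d$-regular graph with at most $4d^g$ nodes and no cycle shorter than $g$. Fix such a graph for $g=2\ell+2$. It has $h\le n^{1/4}$ nodes.

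Replace each node by $N=\lfloor n/h\rfloor$ copies, and replace each edge by a perfect matching between the corresponding sets of copies. This gives a $d$-regular graph with $n_0=hN\ge n/2$ nodes and no cycle shorter than $g$. Add $n-n_0$ isolated nodes. We call the resulting unweighted network $\mathbf A$ a *lift*.

In a lift, the nodes within distance $\ell$ of a nonisolated node $i$ induce a tree $\mathcal T_i$ with at most $2n^{1/10}$ nodes. As a rooted tree, it depends only on $d$ and $\ell$.

If $\mathbf F$ is the adjacency matrix of a forest with degrees at most $d_j$, then
$$|x^T\mathbf Fx|\le\sum_j(\beta+d_j/\beta)x_j^2,\qquad\beta>0.\tag{10}$$
To see this, root the forest and use $2|x_jx_l|\le\beta x_l^2+x_j^2/\beta$ for each child $l$ of $j$. In particular, the adjacency matrix of $\mathcal T_i$ has norm at most $2\sqrt d$. Hence $\|\mathbf A^j\mathbf e_i\|\le(2\sqrt d)^j$ for $j\le\ell$.

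Let $p(x)=\sum_{j\le\ell}x^j/j!$. Since $\|\mathbf A\|=d$, we obtain for $0<td\le(\log n)/400$ that
$$\|(\exp(t\mathbf A)-p(t\mathbf A))\mathbf e_i\|\le(2/\sqrt d)^\ell e^{td}\le d^{-\ell/4}e^{td}\le n^{-1/50}.\tag{11}$$

**PROPOSITION 5.** *Let $t,\gamma>0$, $d\ge70/\gamma$, and $0<\rho\le R\le n\rho$. Suppose that each $\mathbf Y\in\mathbb R^{n\times n}$ is assigned a set $\Gamma(\mathbf Y)$ of at most $n^{3/2}$ unordered pairs of nodes. Suppose also that, for every lift $\mathbf A$,*

1. *$\|\exp(t\mathbf A)\|_F\le R$, and*
2. *$\Gamma(\mathbf Y)$ contains at least $\gamma nd$ edges of $\mathbf A$ whenever $\|\mathbf Y-\exp(t\mathbf A)\|_F\le2\rho$.*

*Then there is a lift $\mathbf A$ such that every real matrix $\mathbf B$ with $\|\exp(\mathbf B)-\exp(t\mathbf A)\|_F\le\rho$ has at least $\gamma nd/70$ nonzero entries.*

*Proof.* Choose the matchings independently and uniformly. Since $(N-j)!/N!\le(e/N)^j$ for $0\le j\le N$, any $s$ prescribed pairs are all edges with probability at most $(e/N)^s$. Let $s=\lceil\gamma nd\rceil\ge n$. Using $N\ge n^{3/4}/2$, we find that a fixed set $\Gamma$ of at most $n^{3/2}$ pairs contains at least $s$ edges with probability at most
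$$\binom{|\Gamma|}{s}(e/N)^s\le\Big(\frac{e^2n^{3/2}}{sN}\Big)^s\le n^{-s/5}.$$

Suppose that every lift admits a matrix $\mathbf B$ with at most $k-n$ nonzero entries, where $n\le k\le n^2/2$. Proposition 4, applied with radius $2R$, gives at most $n^{7k}$ matrices $\mathbf Y$ such that every $\exp(t\mathbf A)$ is within distance $2\rho$ of one of them. Hence $n^{7k}n^{-s/5}\ge1$. It follows that $k-n\ge\gamma nd/35-n\ge\gamma nd/70$. ■

**THEOREM 3.** *Let $n$ be large and $n^{-1/300}\le\varepsilon\le10^{-3}$. There is a weighted undirected network with $n$ nodes for which every real matrix $\mathbf B$ that satisfies (2) has at least $cn\varepsilon^{-2}\log^2n$ nonzero entries. There is also one for which (3) requires at least $cn\varepsilon^{-2}$ nonzero entries.*

*Proof.* The networks have the form $t\mathbf A$, where $\mathbf A$ is a lift. We choose
$$d=\Big\lfloor\Big(\frac{\log n}{10^4\varepsilon}\Big)^2\Big\rfloor,\quad t=\frac{24\varepsilon}{\sqrt d}\quad\text{for (2)},\qquad d=\big\lfloor(24\varepsilon)^{-2}\big\rfloor,\quad t=\frac1d\quad\text{for (3)}.$$
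In both cases,
$$560\le d\le n^{1/100},\qquad24\varepsilon\le t\sqrt d\le\tfrac14,\qquad1\le td\le(\log n)/400 .$$
By (11), each column of $\exp(t\mathbf A)$ has norm at most $e^{2t\sqrt d}+n^{-1/50}\le2$. Take $R=2\sqrt n$ and $\rho=3\varepsilon\sqrt n$. In the first case, (2) implies $\|\exp(\mathbf B)-\exp(t\mathbf A)\|_F\le\rho$. In the second case, (3) implies the same bound, because $\|\exp(t\mathbf A)\|=e$.

If $\|\mathbf Y\|_F\le3\sqrt n$, let $\Gamma(\mathbf Y)$ consist of the pairs $\{i,j\}$ with $\max\{|y_{ij}|,|y_{ji}|\}\ge t/2$. Otherwise, let it be empty. Then $|\Gamma(\mathbf Y)|\le36n/t^2\le n^{3/2}$.

Let $\|\mathbf Y-\exp(t\mathbf A)\|_F\le2\rho$, so that $\|\mathbf Y\|_F\le3\sqrt n$. The entries of $\exp(t\mathbf A)$ that correspond to edges are at least $t$. Each edge outside $\Gamma(\mathbf Y)$ therefore contributes at least $t^2/2$ to the squared distance. There are at most $72\varepsilon^2n/t^2\le nd/8$ such edges, whereas $\mathbf A$ has at least $nd/4$ edges. Proposition 5 with $\gamma=1/8$ completes the proof. ■

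For unweighted networks we must take $t=1$. The edges can then no longer be read off from single entries. We locate them by means of the Rayleigh quotients of the columns.

**THEOREM 4.** *For $n$ large, there is an unweighted undirected network $\mathbf A$ with $n$ nodes such that every real matrix $\mathbf B$ that satisfies (2) with $\varepsilon\le10^{-3}$ has at least $cn\log n$ nonzero entries.*

*Proof.* Let $t=1$ and $d=\lfloor(\log n)/400\rfloor$, and let $\mathbf A$ be a lift. For each nonisolated node $i$, put $x_i=p(\mathbf A)\mathbf e_i$. This vector is supported on $\mathcal T_i$. The numbers $\xi=\|x_i\|\ge1$ and $x_i^T\mathbf Ax_i$ depend only on $d$ and $\ell$. We first show that
$$x_i^T\mathbf Ax_i\ge0.9\sqrt d\,\xi^2 .\tag{12}$$

Let $\mathbf A_0$ be the restriction of $\mathbf A$ to the nonisolated nodes. The function $\varphi(\tau)=\log\big(n_0^{-1}\mathrm{Tr}\exp(\tau\mathbf A_0)\big)$ is convex, and $\varphi(0)=0$. Odd powers of $\mathbf A_0$ have nonnegative trace, and $\mathrm{Tr}\,\mathbf A_0^{2j}\ge n_0d^j$ by Jensen's inequality. Hence $\varphi(2)\ge\log\cosh(2\sqrt d)$. With $f_i=\exp(\mathbf A)\mathbf e_i$ and sums over the nonisolated nodes, we get
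$$\frac{\sum_if_i^T\mathbf Af_i}{\sum_i\|f_i\|^2}=\varphi'(2)\ge\frac{\varphi(2)}2\ge\sqrt d-\frac12 .$$
By (11), $\|f_i-x_i\|\le n^{-1/50}$. Replacing $f_i$ by $x_i$ therefore changes the quotient by $O(dn^{-1/50})$. This proves (12).

Take $R=2\xi\sqrt n$ and $\rho=R/1000$. Then $\|\exp(\mathbf A)\|_F\le R$, so (2) implies an error of at most $\rho$. For a matrix $\mathbf Y$, put
$$U_i=\Big\{j:\ |y_{ji}|\ge\frac{\xi}{100\sqrt{2n^{1/10}}}\Big\}.$$
Let $\Gamma(\mathbf Y)$ consist of all pairs that are contained in some $U_i$ with $|U_i|\le n^{1/5}$. Then $|\Gamma(\mathbf Y)|\le n^{7/5}$.

Assume that $\|\mathbf Y-\exp(\mathbf A)\|_F\le2\rho$. By (11),
$$\sum_i\|\mathbf Y\mathbf e_i-x_i\|^2\le\Big(\frac{\xi}{200}\Big)^2n\le\frac{n_0}{2}\Big(\frac{\xi}{100}\Big)^2 .$$
Thus, at least $n_0/2$ nonisolated nodes $i$ satisfy $\|\mathbf Y\mathbf e_i-x_i\|\le\xi/100$. Call these nodes *good*.

Let $i$ be good. Then $\|\mathbf Y\mathbf e_i\|\le2\xi$, and so $|U_i|\le8\cdot10^4n^{1/10}\le n^{1/5}$. Obtain $\hat x_i$ from $x_i$ by setting the entries outside $U_i$ to zero. The restriction of $\mathbf Y\mathbf e_i$ to $\mathcal T_i\setminus U_i$ has norm at most $\xi/100$. Hence $\|x_i-\hat x_i\|\le\xi/50$. Both vectors are supported on $\mathcal T_i$, whose adjacency matrix has norm at most $2\sqrt d$. By (12),
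$$\hat x_i^T\mathbf A\hat x_i\ge0.8\sqrt d\,\xi^2 .$$

Let $d_j$ be the number of edges at node $j$ that belong to $\Gamma(\mathbf Y)$. The support of $\hat x_i$ induces a forest, all of whose edges belong to $\Gamma(\mathbf Y)$. Inequality (10) with $\beta=0.4\sqrt d$ gives
$$\sum_jd_j\,(x_i)_j^2\ge0.16\,d\,\xi^2 .$$
Since $p(\mathbf A)$ is symmetric, $\sum_i(x_i)_j^2=\xi^2$ for every nonisolated node $j$. Summing over the good nodes yields $\sum_jd_j\ge0.08\,dn_0\ge0.04\,nd$. Therefore $\Gamma(\mathbf Y)$ contains at least $nd/50$ edges, and Proposition 5 applies with $\gamma=1/50$. ■

### 4.4 Subnetworks of the hypercube

Finally, we show that the bound $O(n\varepsilon^{-1})$ in Theorem 1 is sharp for reweighted subnetworks.

**THEOREM 5.** *Let $1/\log n\le\varepsilon\le10^{-3}$. There is an unweighted undirected network with $n$ nodes such that every reweighted subnetwork that satisfies (3) has at least $cn\varepsilon^{-1}$ edges.*

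*Proof.* Let $d=\lfloor1/(60\varepsilon)\rfloor$. Take $\lfloor n/2^d\rfloor$ disjoint copies of the hypercube $\{-1,1\}^d$, and add isolated nodes. It suffices to show that three quarters of the edges of each copy must be kept. So let $\mathbf A$ be a single hypercube, and let $\mathbf B$ be a reweighted subnetwork with $\|\exp(\mathbf B)-\exp(\mathbf A)\|\le\varepsilon e^d$.

The matrix $\mathbf B$ is nonnegative, and $\|\exp(\mathbf B)\|\le2e^d$. Its eigenvalues therefore lie in $[-d-1,d+1]$. For $\theta$ in this interval and $\alpha\in\{d,d-2\}$,
$$|e^\theta-e^\alpha|\ge e^\alpha\big(1-e^{-|\theta-\alpha|}\big)\ge e^\alpha\frac{|\theta-\alpha|}{2d+2}.$$
Put $\mathbf Z=\mathbf B-\mathbf A$. If $\mathbf Au=\alpha u$, it follows that
$$\|\mathbf Zu\|=\|(\mathbf B-\alpha\mathbf I)u\|\le(2d+2)e^2\varepsilon\|u\|\le\tfrac12\|u\| .$$
This applies to $u=\mathbf 1$ and to the coordinate functions $\chi_j(x)=x_j$.

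Let $x^{(j)}$ be the neighbor of $x$ in direction $j$. Since $\mathbf Z$ is supported on the edges,
$$2z_{x,x^{(j)}}=(\mathbf Z\mathbf 1)_x-x_j(\mathbf Z\chi_j)_x .$$
Hence $\sum_xz_{x,x^{(j)}}^2\le2^d/4$. A deleted edge gives entries $-1$, so at most one quarter of the edges in each direction are deleted. ■

## 5 Conclusion

Every undirected network has a communicability matrix with a sparse approximate logarithm, and directed networks in general do not. For a fixed relative error $\varepsilon\le10^{-3}$ in the Frobenius norm, Theorems 1–4 determine the worst-case number of nonzero entries up to a constant factor. It is $n\log n$ for unweighted undirected networks, $n\log^2n$ for weighted undirected networks, and $n^2$ for unweighted directed networks.

Two gaps remain, both for unweighted undirected networks. The sharp dependence on $\varepsilon$ in (2) is open. We also do not know whether Theorem 5 holds for arbitrary real matrices $\mathbf B$. Our constants are large, and we have not addressed the efficient computation of the subnetworks of Theorem 1.
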